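# Global optimization beyond isotropy: The query complexity of anisotropic functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A function with anisotropic dimensionality has a large Lipschitz constant $L_1$ along an unknown $k$-dimensional subspace of $\mathbb R^D$ and a small one, $L_2$, along its complement. Makhlouf introduced these functions to extend the guarantees of random embeddings. We determine how far any such guarantee can go. Suppose that the problem is unconstrained, that a minimizer lies in a known ball of radius $R$, and that $k\le D/2$, $L_1\ge2L_2$ and $\varepsilon\le L_1R/2$. We give an explicit formula for the number of queries that randomized algorithms need to reach accuracy $\varepsilon$. It is exact up to absolute constants when $\varepsilon\le L_1R/\sqrt k$, and always up to the square root of its logarithm. The formula contains the factor $(1+L_2^2R^2/\varepsilon^2)^{(D-k)/2}$. For fixed $k$ and $L_1R/\varepsilon$, the cost is therefore bounded in $D$ exactly when $L_2R=\mathcal O(\varepsilon/\sqrt D)$. The lower bound allows adaptivity and derivatives, while the upper bound uses only random search. For an arbitrary spectrum of Lipschitz constants with unknown axes, we prove a corresponding determinant formula.

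# Chapter 1. Introduction

The cost of minimizing a Lipschitz continuous function globally is exponential in the number of variables. Random embeddings avoid this cost when the objective depends only on a few unknown linear combinations of the variables. In applications, however, the other directions usually have a small effect rather than none at all.

Makhlouf [8] models this situation by functions with anisotropic dimensionality, or AD functions. He bounds from below the probability that a random embedding contains an approximate minimizer. He also conjectures that an AD function behaves like a low-dimensional one once the slow directions change its value by less than a fixed fraction of the accuracy, over the distance to the minimizer.

We ask what the best possible algorithm can achieve on this class. Not knowing the subspace turns out to be expensive. Under the conjectured condition, directions that could be ignored if the subspace were known can force every algorithm to make exponentially many queries.

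## 1.1 Problem definition

We study the problem
$$f^*:=\min_{x\in\mathbb R^D}f(x),$$
where some global minimizer $x^*$ is known to satisfy $\|x^*\|\le R$. An *$\varepsilon$-minimizer* is a point with $f(x)\le f^*+\varepsilon$.

A query at $x\in\mathbb R^D$ returns $f(x)$ and any other local information, such as derivatives. Here "local" means that two functions which agree near $x$ give the same answer.

**Definition 1.1.1** The complexity $N(\mathcal F)$ of a class $\mathcal F$ is the least $N$ for which some adaptive randomized algorithm with $N$ queries visits an $\varepsilon$-minimizer with probability at least $1/2$, for every $f\in\mathcal F$.

We consider two classes of functions with a minimizer in the ball of radius $R$.

**Definition 1.1.2** (Adapted from [8]) The class $\mathcal A$ consists of the functions for which there is a $k$-dimensional subspace $\mathcal T$ such that
$$|f(x+\eta)-f(x)|\le L_1\|\eta\|,\qquad |f(x+\xi)-f(x)|\le L_2\|\xi\|$$
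for all $x\in\mathbb R^D$, $\eta\in\mathcal T$ and $\xi\in\mathcal T^\perp$.

**Definition 1.1.3** Given a positive definite matrix $M$, the class $\mathcal M$ consists of the functions for which there is an orthogonal matrix $Q$ such that $|f(x)-f(y)|\le\|MQ^\top(x-y)\|$ for all $x,y$.

The algorithm knows the parameters of the class, but not $\mathcal T$ or $Q$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 1.2 State of the art

For isotropic $L$-Lipschitz functions in fixed dimension, the complexity is of order $(LR/\varepsilon)^D$. The lower bound hides a bump in a constant function, and random search attains it [9, 13].

When $L_2=0$, a Gaussian embedding of dimension $k$ contains a minimizer almost surely [14], and the reduced problem has guarantees independent of $D$ [3]. One can also try to learn $\mathcal T$ from sampled gradients [1].

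For general Lipschitz functions, Cartis, Massart and Otemissov [2] bound the success probability of an embedding of fixed dimension $d$ from below by a quantity of order $D^{(d-2)/2}(\varepsilon/(LR))^{D-d}$. Makhlouf [8] replaces their ball of $\varepsilon$-minimizers by an ellipsoid and evaluates the resulting bounds numerically. Larsen et al. [7] estimate the embedding dimension needed for a quadratic well, through a sum closely related to our $n_E$ below. These results concern random subspaces and do not limit other algorithms.

The closest lower bound that we know is due to Mayer, Ullrich and Vybíral [11]. They show that deterministic approximation of ridge functions suffers from the curse of dimensionality when queries are confined to the unit ball. In our setting queries are unrestricted, so the case $L_2=0$ is tractable and the difficulty must come from $L_2$. We know of no earlier determination of $N(\mathcal A)$, or of $N(\mathcal M)$ for general $M$ uniformly in $D$.

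## 1.3 Contributions

Set
$$m:=D-k,\qquad\theta_i:=\frac{L_iR}{\varepsilon},\qquad\gamma:=\frac{L_1}{L_2},\qquad\kappa:=\frac{\theta_1^2-1}{\theta_1^2+\gamma^2},\qquad W:=1+\frac{\sqrt k}{1+\theta_2^2},$$
and
$$\Psi:=\theta_1^k\,(1+\theta_2^2)^{m/2}\,\min_{t>0}\,(1+1/t)^{k/2}(1+\kappa t)^{m/2}.$$

**Theorem 1.3.1** Let $1\le k\le D/2$, $L_1\ge2L_2>0$ and $\theta_1\ge2$. Then
$$c\,W\Psi\le N(\mathcal A)\le C\min\left\{We^{k/(\theta_1^2-1)},\ \sqrt{\log\Psi}\right\}\Psi .$$
In particular, if also $\theta_1\ge\sqrt k$, then $N(\mathcal A)$ equals $W\Psi$ up to absolute constants.

**Theorem 1.3.2** Let $\varepsilon\le\|M\|R/2$ and
$$\Phi:=\det\left(I+\left(\frac{R^2}{\varepsilon^2}-\frac1{\|M\|^2}\right)M^2\right)^{1/2}.$$
Then $\Phi/88\le N(\mathcal M)\le C\,\Phi\sqrt{\log\Phi}$.

Both upper bounds are achieved by evaluating $f$ at independent points drawn from a rotation-invariant law. Both ends of the range in Theorem 1.3.2 occur, up to constants. Section 3.3 derives the tractability threshold and the consequence for the conjecture of [8].

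# Chapter 2. Theoretical background

This chapter estimates the mass that several rotation-invariant measures give to a translated ellipsoid. We write $g$ for a standard Gaussian vector and $\omega$ for a uniform unit vector in $\mathbb R^D$.

## 2.1 Ellipsoids

Let $E=\{x:\sum_ix_i^2/a_i^2\le1\}$. For $u>0$, define
$$w_i:=\frac{u}{u+a_i^2},\qquad n_E(u):=\sum_iw_i,\qquad\Phi_E(u):=\prod_i\left(1+\frac u{a_i^2}\right)^{1/2}.$$

**Lemma 2.1.1** For $0<u\le v$:

(i) $n_E(u)\le n_E(v)\le(v/u)\,n_E(u)$ and $n_E(u)\le2\log\Phi_E(u)$;

(ii) $(v/u)^{n_E(u)/2}\le\Phi_E(v)/\Phi_E(u)\le(v/u)^{n_E(v)/2}$;

(iii) $1+(v/u-1)\,n_E(u)\le\Phi_E(v)^2/\Phi_E(u)^2\le e^{(v/u-1)n_E(u)}$.

*Proof.* Point (i) holds term by term. Point (ii) follows from $d\log\Phi_E/d\log u=n_E/2$. The ratio in (iii) equals $\prod_i(1+(v/u-1)w_i)$. □

Given a center $z$, put
$$q(x):=\sum_i\frac{(x_i-z_i)^2}{a_i^2},\qquad\psi(u):=\sum_i\frac{z_i^2}{u+a_i^2}.$$
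Thus $z+E=\{q\le1\}$. If $z\notin E$, there is a unique $u>0$ with $\psi(u)=1$, called the *confocal parameter* of $z$. For $z=re_1$ it equals $r^2-a_1^2$.

Completing the square gives
$$\|x\|^2+u\,q(x)=u\,\psi(u)+\sum_i\frac{(x_i-w_iz_i)^2}{1-w_i}.\tag{2.1}$$
Hence, for all $u,\sigma>0$ and all measurable $F\ge0$, with $\lambda=u/\sigma^2$,
$$\mathbb E\left[F(\sigma g)e^{-\lambda q(\sigma g)/2}\right]=\frac{e^{-\lambda\psi(u)/2}}{\Phi_E(u)}\,\mathbb E[F(X)],\qquad X_i:=w_iz_i+\sigma\sqrt{1-w_i}\,g_i.\tag{2.2}$$
Such changes of measure are standard in the study of small Gaussian ellipsoids; see [12] for that subject.

## 2.2 The scale-invariant measure

For a Borel set $B$, let
$$\nu(B):=\int_0^\infty\mathbb P[\rho\omega\in B]\,\frac{d\rho}\rho=\int_0^\infty\mathbb P[\sigma g\in B]\,\frac{d\sigma}\sigma,\qquad\mu(B):=\sup_{\rho>0}\mathbb P[\rho\omega\in B].$$
The two integrals agree, as one sees by conditioning on $\|g\|$. Both $\nu$ and $\mu$ are monotone, subadditive and invariant under dilations.

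The next identity is the analogue, for the kernel $\|x\|^{-D}$, of the classical formula for the Newtonian potential of an ellipsoid [6].

**Theorem 2.2.1** If $z\notin E$ has confocal parameter $u$, then
$$\nu(z+E)=\int_u^\infty\frac{dv}{2v\,\Phi_E(v)}\le\frac1{n_E(u)\,\Phi_E(u)}.$$

*Proof.* Let $q_0:=q(0)=\psi(0)>1$. For $\lambda,\sigma_0>0$, formula (2.2) and the substitution $v=2\lambda\sigma^2$ give
$$\int_{\sigma_0}^\infty\mathbb E\left[e^{-\lambda(q(\sigma g)-q_0)}\right]\frac{d\sigma}\sigma=\int_{2\lambda\sigma_0^2}^\infty e^{-\lambda(\psi(v)-q_0)}\frac{dv}{2v\,\Phi_E(v)}.$$
Subtract the same identity for $\lambda+1$ and let $\sigma_0\to0$. With $F_\lambda(s):=e^{-\lambda s}(1-e^{-s})$, we obtain
$$\int F_\lambda(q-q_0)\,d\nu=\int_0^\infty F_\lambda(\psi(v)-q_0)\frac{dv}{2v\,\Phi_E(v)}+\frac12\log\frac{\lambda+1}\lambda .$$
Both integrals converge absolutely, since the values of $F_\lambda$ are $\mathcal O(\|x\|)$ and $\mathcal O(v)$ near zero. The last term comes from the different lower limits. By Frullani's formula it equals $\int_0^\infty F_\lambda(s)\,ds/(2s)$.

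Let $\nu_1$ be the image of $\nu$ under $q-q_0$, and let $\nu_2$ be the image of $dv/(2v\Phi_E(v))$ under $\psi-q_0$. Both are supported in $[-q_0,\infty)$. Uniqueness of Laplace transforms yields
$$(1-e^{-s})\,\nu_1(ds)=(1-e^{-s})\left(\nu_2(ds)+\mathbf 1_{s>0}\frac{ds}{2s}\right).$$
Thus $\nu_1$ and $\nu_2$ give the same mass to $[-q_0,1-q_0]$, which is the stated identity. The inequality follows from Lemma 2.1.1(ii). □

## 2.3 Gaussian measures

The first assertion below is a known type of comparison; see [10]. We include a short proof.

**Theorem 2.3.1** Suppose that $a_1=\min_ia_i\le R/2$. Let $u=R^2-a_1^2$, $n=n_E(u)$ and $G(\sigma):=\mathbb P[\sigma g\in Re_1+E]$.

(i) If $\|z\|\le R$, then $\mathbb P[\sigma g\in z+E]\ge G(\sigma)$ for every $\sigma>0$.

(ii) With $\mathcal I:=(0,\infty)\cap[\sqrt n-4,\sqrt n+7]$,
$$\int_{\mathcal I}G\left(\frac u{R\tau}\right)d\tau\ge\frac1{7(2\sqrt n+9)\,\Phi_E(u)}.$$

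Since $n\ge w_1\ge3/4$, some $\sigma$ therefore satisfies $G(\sigma)\ge c/(\sqrt n\,\Phi_E(u))$.

*Proof.* (i) The variable $(g_i-z_i/\sigma)^2$ has the law of $g_i^2$ plus $N_i$ independent $\chi^2_2$ variables, where $N_i$ is Poisson with mean $z_i^2/(2\sigma^2)$. In $q(\sigma g)$, these extra variables have weight $\sigma^2/a_i^2\le\sigma^2/a_1^2$. Their total number is Poisson with mean at most $R^2/(2\sigma^2)$. Hence $q(\sigma g)$ is stochastically largest for $z=Re_1$.

(ii) Apply (2.2) with $z=Re_1$ and $\sigma=u/(R\tau)$, so that $\psi(u)=1$ and $\lambda=\tau^2/w_1$. We get
$$G(\sigma)=\frac{\mathbb E[e^{-Y/2}\mathbf 1_{Y\ge0}]}{\Phi_E(u)},\qquad Y:=\lambda(1-q(X))=\tau^2+2\tau Z-V,$$
where $Z:=\sqrt{1-w_1}\,g_1$ and $V:=\sum_iw_ig_i^2$.

We have $\mathbb E[Z^2]\le1$ and $\mathbb E[(\sqrt V-\sqrt n)^2]\le\operatorname{Var}(V)/n\le2$. So the event $\{|Z|\le2,\ |\sqrt V-\sqrt n|\le2\}$ has probability at least $1/4$.

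On this event let $S:=\sqrt{Z^2+V}$, which lies in $[\sqrt n-2,\sqrt n+4]$. Since $Y=(\tau+Z)^2-S^2$, we have $0\le Y\le1$ for
$$S-Z\le\tau\le\sqrt{S^2+1}-Z.$$
Almost surely this interval lies in $\mathcal I$, and its length is at least $1/(2S+1)\ge1/(2\sqrt n+9)$. Fubini's theorem and $4\sqrt e<7$ finish the proof. □

## 2.4 Spheres and balls

In this section $D=k+m$ with $k\le m$, and we write $x=(\eta,\xi)\in\mathbb R^k\times\mathbb R^m$. The first $k$ semi-axes of $E$ equal $\alpha$ and the others equal $\beta$. The next two lemmas account for the factor $W$.

**Lemma 2.4.1** Let $k\ge4$, $r\ge\sqrt2\,\alpha$ and $u=r^2-\alpha^2$. Then
$$\mu(re_1+E)\le\frac{12\,(1+u/\beta^2)}{\Phi_E(u)}\min\left\{1,\frac1{\sqrt k\,|1-\alpha^2/\beta^2|}\right\}.$$

*Proof.* Fix $\rho>0$ and put $s=m/2-1$. The first block $\eta$ of $\rho\omega$ has density
$$\frac{\Gamma(D/2)}{\pi^{k/2}\Gamma(s+1)\rho^{D-2}}\,y^s\,\mathbf 1_{y>0},\qquad y:=\rho^2-\|\eta\|^2 .$$
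The event of interest is $\bar q(\eta):=\|\eta-re_1\|^2/\alpha^2+y/\beta^2\le1$. Set
$$\sigma^2=\frac{\rho^2}D,\qquad b=\frac{1+u/\beta^2}{2\sigma^2},\qquad w=\frac u{r^2}\ge\frac12,\qquad Y=\frac u{\sigma^2}(1-\bar q).$$
For $y>0$, Stirling's bound gives
$$\frac{y^s}{\Gamma(s+1)}\le\frac{(s/(eb))^se^{by}}{\Gamma(s+1)}\le\frac{b^{-s}e^{by}}{\sqrt{2\pi s}}.$$
Identity (2.1), applied in $\mathbb R^k$, gives
$$by=\frac D2-\frac Y2-\frac{\|\eta-wre_1\|^2}{2\sigma^2(1-w)}.$$
Integrating over $\{\bar q\le1\}$, we obtain
$$\mathbb P[\rho\omega\in re_1+E]\le\frac{\Gamma(D/2)\,e^{D/2}(2/D)^{D/2-1}}{\sqrt{2\pi s}}\cdot\frac{1+u/\beta^2}{\Phi_E(u)}\cdot\mathbb E[e^{-Y/2}\mathbf 1_{Y\ge0}],$$
where now $\eta\sim\mathcal N(wre_1,\sigma^2(1-w)I_k)$. By Stirling's formula, the first factor is at most $e^{1/48}\sqrt{D/(m-2)}\le3$.

The expectation is at most $1$, and also at most twice the supremum of the density of $Y$. If $\alpha\ne\beta$, then $Y$ is a constant minus $w(1-\alpha^2/\beta^2)$ times a noncentral $\chi^2_k$ variable. The latter is a mixture of $\chi^2_j$ laws with $j\ge k$, whose densities are at most $1/(2\sqrt{\pi(j-2)})\le1/\sqrt k$. The expectation is therefore at most $4/(\sqrt k\,|1-\alpha^2/\beta^2|)$. □

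**Lemma 2.4.2** Let $\alpha\le\beta$. There is a radius $\rho$ such that a uniform point $U$ of the ball $B_\rho(0)$ satisfies
$$\mathbb P[U\in z+E]\ge\frac c{(1+\sqrt k\min\{1,\beta^2\})\,\Phi_E(1)}\qquad\text{whenever }\|z\|\le1.$$

*Proof.* Define
$$\frac1{\sigma^2}=\frac k{1+\alpha^2}+\frac m{1+\beta^2},\qquad a^2=\frac{\sigma^2k\alpha^2}{1+\alpha^2},\qquad b^2=\frac{\sigma^2m\beta^2}{1+\beta^2}.$$
Then $a^2/\alpha^2+b^2/\beta^2=1$ and $\rho^2:=1+a^2+b^2=\sigma^2D$.

Let $S:=\{v\in E:\|v\|^2\le a^2+b^2\}$. If $v\in S$ and $\langle z,v\rangle\le0$, then $z+v\in B_\rho(0)$. As $S$ is symmetric, the probability is at least $\operatorname{Vol}(S)/(2\operatorname{Vol}(B_\rho(0)))$.

The set $S$ contains the cylinder $S_0:=\{\|\eta\|\le a,\ \|\xi\|\le b\}$. By Stirling's formula,
$$\frac{\operatorname{Vol}(S_0)}{\operatorname{Vol}(B_\rho(0))}=\frac{\Gamma(D/2+1)\,(k/D)^{k/2}(m/D)^{m/2}}{\Gamma(k/2+1)\Gamma(m/2+1)\,\Phi_E(1)}\ge\frac c{\sqrt k\,\Phi_E(1)}.$$
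This settles the case $\beta\ge1$.

Let now $\beta<1$ and $s_0:=\frac14\min\{\sqrt k,\beta^{-2}\}$. For $0\le s\le s_0$, consider the points with
$$\|\eta\|^2=a^2(1+s/k),\qquad\|\xi\|^2\le b^2\left(1-(1+\beta^2)s/m\right).$$
They lie in $E$ because $1/(1+\alpha^2)\le1$. They lie in $S$ because, in addition, $\alpha^2/(1+\alpha^2)\le\beta^2$. Hence
$$\frac{\operatorname{Vol}(S)}{\operatorname{Vol}(S_0)}\ge\int_0^{s_0}\frac12\left(1+\frac sk\right)^{k/2-1}\left(1-\frac{(1+\beta^2)s}m\right)^{m/2}ds .$$
Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, the integrand is at least
$$\frac25\exp\left(-\frac{s^2}{2k}-\frac{\beta^2s}2-\frac{2s^2}m\right)\ge\frac25e^{-9/32}>\frac14.$$
Thus $\operatorname{Vol}(S)\ge s_0\operatorname{Vol}(S_0)/4$, which proves the claim. □

# Chapter 3. Functions with anisotropic dimensionality

## 3.1 Definition and motivation

Both classes are instances of one definition. Let $K$ be a symmetric convex body, with associated norm $\|\cdot\|_K$.

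**Definition 3.1.1** The class $\mathcal F(K)$ consists of the functions with a minimizer $x^*$ of norm at most $R$ such that, for some orthogonal $Q$ and all $x,y$,
$$|f(x)-f(y)|\le\varepsilon\|Q^\top(x-y)\|_K .$$

For such a function, every point of $x^*+QK$ is an $\varepsilon$-minimizer.

We have $\mathcal M=\mathcal F(E)$, where the semi-axes $a_1\le\dots\le a_D$ of $E$ are $\varepsilon$ divided by the eigenvalues of $M$. In this notation $\Phi=\Phi_E(R^2-a_1^2)$.

In the proof of Theorem 1.3.1 we rescale so that $R=1$. By the triangle inequality, $\mathcal A=\mathcal F(K_{\mathcal A})$ with
$$K_{\mathcal A}:=\{(\eta,\xi):\theta_1\|\eta\|+\theta_2\|\xi\|\le1\}.$$
For $0<\varphi<\pi/2$, let $E_\varphi$ be the ellipsoid of Section 2.4 with
$$\alpha=\frac{\sin\varphi}{\theta_1},\qquad\beta=\frac{\cos\varphi}{\theta_2}.$$
The ellipsoid used in [8] is a dilate of $E_{\pi/4}$. We need the whole family.

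**Lemma 3.1.1** Each $E_\varphi$ is contained in $K_{\mathcal A}$. Conversely, let $J\ge1$ be an integer, $\delta=\pi/(2J)$ and $\varphi_j=(j-\frac12)\delta$. Then
$$K_{\mathcal A}\subseteq\sqrt{1+4\delta^2}\ \bigcup_{j=1}^JE_{\varphi_j}.$$

*Proof.* The first claim is the Cauchy–Schwarz inequality. For the second, take a boundary point of $K_{\mathcal A}$ and write $\theta_1\|\eta\|=\sin^2\vartheta$ and $\theta_2\|\xi\|=\cos^2\vartheta$ with $\vartheta\in[0,\pi/2]$. Choose $\varphi=\varphi_j$ within $\delta/2$ of $\vartheta$. The squared $E_\varphi$-norm of the point is
$$\frac{\sin^4\vartheta}{\sin^2\varphi}+\frac{\cos^4\vartheta}{\cos^2\varphi}=1+\left(\frac{2\sin(\vartheta-\varphi)\sin(\vartheta+\varphi)}{\sin2\varphi}\right)^2.$$
Since $\sin2\varphi\ge\sin\delta$, we have $\sin(\vartheta+\varphi)\le\sin2\varphi+\sin(\delta/2)\le2\sin2\varphi$. The right-hand side is thus at most $1+4\delta^2$. □

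For $1/\theta_1<r\le1$ and $\ell>0$, write $t=\tan^2\varphi$ and define
$$\kappa_r:=\frac{r^2\theta_1^2-1}{r^2\theta_1^2+\gamma^2},\qquad P_r:=(r\theta_1)^k(1+r^2\theta_2^2)^{m/2},\qquad H_{r,\ell}(\varphi):=(1+1/t)^{k/2}(1+\kappa_rt)^{\ell/2}.$$
With $u=r^2-\alpha^2$, direct substitution gives
$$1+u/\beta^2=(1+r^2\theta_2^2)(1+\kappa_rt),\qquad\Phi_{E_\varphi}(u)=P_r\,H_{r,m}(\varphi).\tag{3.1}$$
In particular, $\Psi=P_1\min H_{1,m}$.

**Lemma 3.1.2** We have $(\log H_{r,\ell})''\ge k+\ell\kappa_r$ on $(0,\pi/2)$. At the unique minimizer,
$$\ell\kappa_rt(1+t)=k(1+\kappa_rt),\qquad\text{and hence}\qquad\ell\kappa_rt\le k.\tag{3.2}$$

*Proof.* With $T=\tan\varphi$,
$$(\log H_{r,\ell})'=-k\cot\varphi+\ell\kappa_r\,T\,\frac{1+T^2}{1+\kappa_rT^2}.$$
As $0<\kappa_r<1$, the last fraction is increasing and at least $1$. Both $-\cot\varphi$ and $T$ have derivative at least $1$, which gives the bound. The function tends to infinity at both endpoints, and setting its derivative to zero gives (3.2). □

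Finally, the assumption $\theta_1\ge2$ implies
$$\kappa\le\frac{\theta_2^2}{1+\theta_2^2}\le\frac43\kappa,\qquad k+m\kappa\le2\log P_1\le2\log\Psi.\tag{3.3}$$

## 3.2 Lower bounds

### 3.2.1 The hard functions

We hide a bump in a constant function, as in the classical argument [13]. The bump is both rotated and dilated at random. The dilation prevents an algorithm from exploiting a favorable query radius.

**Proposition 3.2.1** Let $h>0$, $\|z\|=e^{-2h}R$ and $z\notin K$. Put $B=z+K$. There is a random function in $\mathcal F(K)$ on which every algorithm with $N$ queries succeeds with probability at most
$$N\min\{\nu(B)/h,\ \mu(B)\}.$$

*Proof.* Draw a uniform orthogonal matrix $Q$ and, independently, a uniform $s\in[h,2h]$. Let
$$f(x):=e^h\varepsilon\,\min\left\{\|e^{-s}Q^\top x-z\|_K,\ 1\right\}.\tag{3.4}$$
The minimizer $e^sQz$ has norm at most $R$, and $e^{h-s}\le1$. Hence $f\in\mathcal F(K)$. Moreover $f^*=0$, while $f=e^h\varepsilon>\varepsilon$ outside the closed set $e^sQB$.

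Run the algorithm on the constant function $e^h\varepsilon$. This produces queries $x_1,\dots,x_N$ independent of $(Q,s)$. If none lies in $e^sQB$, then the run on $f$ with the same random choices is identical, and it fails.

The origin never lies in $e^sQB$. For a fixed $x\neq0$,
$$\mathbb P[x\in e^sQB]=\frac1h\int_h^{2h}\mathbb P\left[e^{-s}\|x\|\omega\in B\right]ds\le\min\{\nu(B)/h,\ \mu(B)\}.$$
A union bound concludes the proof. □

### 3.2.2 Lower bound for an arbitrary spectrum

**Theorem 3.2.1** Under the assumptions of Theorem 1.3.2, there is a random function in $\mathcal M$ on which $N$ queries succeed with probability at most $44N/\Phi$.

*Proof.* Let $u=R^2-a_1^2\ge3R^2/4$ and $n=n_E(u)\ge3/4$. Take $h=1/(6(n+2))$ and $z=e^{-2h}Re_1$. Then
$$u':=e^{-4h}R^2-a_1^2\ge u-4hR^2\ge\left(1-\frac1{n+2}\right)u>0,$$
so $z\notin E$ and $u'$ is its confocal parameter. Lemma 2.1.1(i) and (ii) give
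$$n_E(u')\,\Phi_E(u')\ge\left(1-\frac1{n+2}\right)^{(n+2)/2}n\Phi\ge\frac{n\Phi}2.$$
By Theorem 2.2.1, $\nu(z+E)/h\le12(n+2)/(n\Phi)\le44/\Phi$. Apply Proposition 3.2.1. □

### 3.2.3 Lower bound for AD functions

We cover $K_{\mathcal A}$ by ellipsoids. Their number can grow with $D$, but the strong convexity in Lemma 3.1.2 keeps the resulting loss bounded.

**Theorem 3.2.2** Under the assumptions of Theorem 1.3.1, there is a random function in $\mathcal A$ on which $N$ queries succeed with probability at most $CN/(W\Psi)$.

*Proof.* Set
$$n:=k+m\kappa,\qquad h:=\frac1{16n},\qquad r:=e^{-3h},\qquad J:=\lceil9\sqrt n\,\rceil,\qquad B:=e^{-2h}e_1+K_{\mathcal A}.$$
Since $e^{-2h}\theta_1>1$, Proposition 3.2.1 applies to $B$. In Lemma 3.1.1 we have $4\delta^2\le2h$ and $\delta\ge\pi/(20\sqrt n)$. Therefore
$$e^{-h}B\subseteq\bigcup_{j=1}^J\left(re_1+E_{\varphi_j}\right).\tag{3.5}$$

*Step 1: replacing $1$ by $r$ costs a constant factor.* From $r^2\ge1-6h$ and $\theta_1\ge2$, we get $r^2\theta_1^2-1\ge(1-8h)(\theta_1^2-1)$. Hence
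$$r^2\theta_1^2\ge2,\qquad\kappa\ge\kappa_r\ge(1-8h)\kappa\ge\kappa/2.$$
The weighted arithmetic–geometric mean inequality and (3.3) give $1+r^2\theta_2^2\ge(1+\theta_2^2)\,r^{8\kappa/3}$. Thus $P_r\ge r^{4n/3}P_1=e^{-1/4}P_1$.

The substitution $t'=\kappa_rt/\kappa$ shows that
$$\frac{\min H_{r,m}}{\min H_{1,m}}\ge\left(\frac{\kappa_r}\kappa\right)^{k/2}\ge\left(1-\frac1{2n}\right)^{n/2}\ge\frac1{\sqrt2}.$$
Together these estimates yield
$$P_r\min H_{r,m}\ge\Psi/2.\tag{3.6}$$

*Step 2: summing over the ellipsoids.* Let $\ell\ge m/2$, and let $\bar\varphi$ minimize $H_{r,\ell}$. Since $k+\ell\kappa_r\ge n/4$, Lemma 3.1.2 gives
$$H_{r,\ell}(\varphi)\ge e^{n(\varphi-\bar\varphi)^2/8}\min H_{r,\ell}.$$
Comparing the sum with an integral, we find
$$\sum_{j=1}^J\frac1{H_{r,\ell}(\varphi_j)}\le\frac{1+\delta^{-1}\sqrt{8\pi/n}}{\min H_{r,\ell}}\le\frac{33}{\min H_{r,\ell}}.\tag{3.7}$$

*Step 3: the bound through $\nu$.* For every $\varphi$, formula (3.1) gives
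$$n_{E_\varphi}(r^2-\alpha^2)\ge k\left(1-\frac1{r^2\theta_1^2}\right)+\frac{mr^2\theta_2^2}{1+r^2\theta_2^2}\ge\frac k2+m\kappa_r\ge\frac n2.$$
Combining Theorem 2.2.1 with (3.5)–(3.7), we obtain
$$\frac{\nu(B)}h\le16n\cdot\frac2n\cdot\frac{33}{P_r\min H_{r,m}}\le\frac{2112}\Psi.\tag{3.8}$$
This proves the theorem for $k<48$, because then $W<8$.

*Step 4: the bound through $\mu$.* Let $k\ge48$, so that $r^2\theta_1^2\ge3$. Write $H:=H_{r,m-2}$ and $t_j:=\tan^2\varphi_j$. Since $\alpha^2/\beta^2=t/\gamma^2$, Lemma 2.4.1, (3.1) and (3.5) give
$$\mu(B)\le\frac{12(1+\theta_2^2)}{P_r}\sum_{j=1}^J\frac1{H(\varphi_j)}\min\left\{1,\frac1{\sqrt k\,|1-t_j/\gamma^2|}\right\}.$$
By (3.7), the terms with $t_j\le3\gamma^2/4$ contribute at most $132/(\sqrt k\min H)$ to the sum.

For the other terms, note that $\kappa_r\ge2/(3+\gamma^2)$ and $\gamma\ge2$. If $t\ge\gamma^2/2$, then $t\ge2$ and $\kappa_rt\ge4/7$. Using $m\ge k\ge48$, we get
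$$2\,\frac{d\log H}{d\log t}=\frac{(m-2)\kappa_rt}{1+\kappa_rt}-\frac k{1+t}\ge\frac{4(m-2)}{11}-\frac m3\ge\frac m{66}.$$
Hence $H(\varphi_j)\ge(3/2)^{m/132}\min H$ whenever $t_j>3\gamma^2/4$. There are at most $J\le10\sqrt{2m}$ such terms, so they contribute at most $C/(\sqrt m\min H)\le C/(\sqrt k\min H)$.

At the minimizer of $H$, (3.2) gives $\kappa_rt\le k/(m-2)\le2$. Thus $\min H_{r,m}\le3\min H$. With (3.6), we conclude that
$$\mu(B)\le\frac{C(1+\theta_2^2)}{\sqrt k\,\Psi}.$$
The smaller of this bound and (3.8) is at most $C/(W\Psi)$. □

Theorems 3.2.1 and 3.2.2 imply the lower bounds of Section 1.3.

**Remark** The definition in [8] also asks that $k$ be minimal and that $L_2\ll1$. Near its minimizer, our function has slope $e^{h-s}L_1>L_2$ in every direction of $\mathcal T$, so no smaller subspace works. The second condition is met by multiplying $f$ and $\varepsilon$ by the same small number.

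## 3.3 Analysis of the lower bounds

### 3.3.1 Matching upper bounds

If a random point is an $\varepsilon$-minimizer with probability at least $p$, then $\lceil1/p\rceil$ independent copies succeed with probability above $1/2$. When the law is rotation invariant, it suffices to bound from below the mass of $z+K$ for all $\|z\|\le R$.

*Proof.* (Theorem 1.3.2, upper bound) Apply Theorem 2.3.1 and use $n_E(u)\le2\log\Phi$. □

*Proof.* (Theorem 1.3.1, upper bound) Let $\varphi$ minimize $H_{1,m}$. Put $E=E_\varphi\subseteq K_{\mathcal A}$, $u=1-\alpha^2$ and $n=k+m\kappa$. Then $\Phi_E(u)=\Psi$.

By (3.2), $m\kappa t^2=k-(m-k)\kappa t\le m$. Therefore
$$t\le\kappa^{-1/2}\le\sqrt{(\gamma^2+4)/3}\le\gamma^2,$$
which means that $\alpha\le\beta$. Furthermore, (3.1)–(3.3) give
$$n_E(u)\le k+\frac{m\theta_2^2}{1+\theta_2^2}+m\kappa t\le2n\le4\log\Psi,\qquad n\sin^2\varphi=\frac{kt+m\kappa t}{1+t}\le k.$$
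Theorem 2.3.1 now shows that Gaussian sampling needs at most $C\Psi\sqrt{\log\Psi}$ points.

Next, $1/u-1\le\sin^2\varphi/(\theta_1^2-1)$, so Lemma 2.1.1(iii) gives $\Phi_E(1)\le e^{k/(\theta_1^2-1)}\Psi$. Also $\min\{1,\beta^2\}\le2/(1+\theta_2^2)$. By Lemma 2.4.2, uniform sampling in a suitable ball needs at most $CWe^{k/(\theta_1^2-1)}\Psi$ points. □

**Example 3.3.1** Neither side of Theorem 1.3.2 can be improved by more than a constant in terms of $\Phi$ alone. Let $M=LI$ and $\theta=LR/\varepsilon$, so that $\Phi=\theta^D$.

- If $\theta\ge D$, uniform sampling in the ball of radius $R+\varepsilon/L$ needs at most $\lceil(1+\theta)^D\rceil\le\lceil e\Phi\rceil$ points.
- If $\theta=2$, apply Proposition 3.2.1 with $h=1/(4D)$. The set $B$ lies in a circular cone whose half-angle has sine $e^{2h}/2$. The usual estimate for spherical caps gives $\mu(B)\le C2^{-D}/\sqrt D$. Hence $N(\mathcal M)\ge c\,\Phi\sqrt{\log\Phi}$.

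### 3.3.2 Influence of the slow directions

**Corollary 3.3.1** Under the assumptions of Theorem 1.3.1, and up to factors depending only on $k$,
$$N(\mathcal A)\asymp\theta_1^k\,(1+\theta_2^2)^{(D-k)/2}\left(1+\frac{D\theta_2^2}{1+\theta_2^2}\right)^{k/2}.$$
In particular, fix $k$ and $\theta_1$, and let $D\to\infty$ with $\theta_2$ depending on $D$. Then $N(\mathcal A)$ is

- bounded if and only if $\theta_2=\mathcal O(1/\sqrt D)$;
- polynomially bounded in $D$ if and only if $\theta_2=\mathcal O(\sqrt{\log D/D})$;
- $e^{o(D)}$ if and only if $\theta_2\to0$.

*Proof.* Let $y=m\kappa/k$. Bernoulli's inequality gives $(1+\kappa t)^{m/k}\ge1+yt$, so the minimum in the definition of $\Psi$ is at least $(1+y)^{k/2}$. Taking $t=1/y$ shows that it is at most $e^{k/2}(1+y)^{k/2}$. Now use (3.3) and Theorem 1.3.1. □

Suppose instead that $\mathcal T$ is known and $\theta_2\le1/2$. An $\varepsilon/(2L_1)$-net of the ball of radius $R$ in $\mathcal T$ contains an $\varepsilon$-minimizer, so $(1+4\theta_1)^k$ queries suffice. With $\mathcal T$ unknown and $\theta_2=1/2$, at least $c\,(5/4)^{(D-k)/2}$ queries are needed. This applies also to methods that learn the subspace from gradients or Hessians.

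### 3.3.3 On the conjecture of Makhlouf

Conjecture 3.3.1 of [8] concerns ratios $\gamma\ge C_0\Delta/l_1$, where $\Delta=\|x^*\|$ and $l_1=\varepsilon/(2L_1)$. Its consequence, Corollary 3.3.1 of [8], is that one Gaussian embedding of dimension $d\gtrsim k$ then succeeds with probability close to one.

**Corollary 3.3.2** Let $1\le k\le D/2$, $\gamma\ge2$ and $\theta_1\ge4$. For every law of a random $d$-dimensional linear subspace $S$, there is $f\in\mathcal A$ with
$$\mathbb P[S\text{ contains an }\varepsilon\text{-minimizer}]\le C\,(1+4\theta_1+8\gamma)^d\,(1+\theta_2^2/4)^{-m/2}.$$

*Proof.* Take the random function of Theorem 3.2.2 for accuracy $2\varepsilon$. It is $2L_1$-Lipschitz, and by (3.4) its $\varepsilon$-minimizers have norm at most $R+2\varepsilon/L_2$. The ball of that radius in $S$ has an $\varepsilon/(2L_1)$-net with at most $(1+4\theta_1+8\gamma)^d$ points. If $S$ contains an $\varepsilon$-minimizer, the net contains a $2\varepsilon$-minimizer. Apply Theorem 3.2.2 to the algorithm that queries the net, and pick a realization of $f$ whose probability is at most the average. □

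Fix $k$ and any constant $C_0$. Take $\theta_1=4$ and $\theta_2=\min\{1,1/(2C_0)\}$, so that the conjectured condition holds. The success probability is nevertheless exponentially small in $D$ for all $d\le c_0D$, where $c_0>0$ depends on $C_0$.

The predicted behavior thus cannot hold over the whole class with a constant independent of $D$. Our examples have $x^*\in\mathcal T$. The conjecture does not specify the direction of $x^*$, and we make no claim about typical directions.

## 3.4 Applications

### 3.4.1 Search with unknown parameters

Sampling over many radii is a familiar way of removing parameters; see for instance [5]. Here a single law is nearly optimal for all the classes at once.

**Corollary 3.4.1** Query independent points $\sigma g$, where $\log\sigma$ is a standard Cauchy variable. Under the assumptions of Theorem 1.3.1, $C(1+\log^2R)\,\Psi\log^2\Psi$ points succeed with probability at least $1/2$ on every $f\in\mathcal A$. The same holds for $\mathcal M$ and $\Phi$ under the assumptions of Theorem 1.3.2.

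*Proof.* Use the ellipsoid from the corresponding upper bound and the notation of Theorem 2.3.1. The variable $\tau=u/(R\sigma)$ has the nonincreasing density
$$\frac1{\pi\tau\left(1+\log^2(u/(R\tau))\right)}.$$
Since $3R/4\le u/R\le R$, this is at least $c/(n^{3/2}(1+\log^2R))$ on $\mathcal I$. Each point therefore succeeds with probability at least $c/(n^2(1+\log^2R)\,\Phi_E(u))$. Finally, $n\le2\log\Phi_E(u)$. □

### 3.4.2 Smooth objectives

The anisotropy of a training loss is often described by its Hessian spectrum [4]. Our bounds extend to this description, and the hard functions can be taken smooth.

**Corollary 3.4.2** Let $A$ be positive definite with $R^2\|A\|\ge20\varepsilon$. Let $\mathcal S$ consist of the $C^2$ functions with a minimizer of norm at most $R$ such that $-QAQ^\top\preceq\nabla^2f\preceq QAQ^\top$ everywhere, for some fixed orthogonal $Q$. Then
$$\frac1{88}\det\left(I+\frac{R^2A}{7\varepsilon}\right)^{1/2}\le N(\mathcal S)\le C\det\left(I+\frac{R^2A}\varepsilon\right)^{1/2}.$$

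*Proof.* For the upper bound, let $E=\{x^\top Ax\le2\varepsilon\}$. By Taylor's theorem, $x^*+QE$ consists of $\varepsilon$-minimizers. Theorem 2.3.1 and Lemma 2.1.1(iii) give
$$N(\mathcal S)\le C\sqrt{n_E(u)}\,\Phi_E(u)\le C\,\Phi_E(2u)\le C\,\Phi_E(2R^2).$$

For the lower bound, let $E=\{x^\top Ax\le5\varepsilon\}$, whose shortest semi-axis is at most $R/2$. The tent function $\min\{y,\sqrt{5\varepsilon}-y\}$ has integral $5\varepsilon/4$ over $[0,\sqrt{5\varepsilon}]$. Integrating a smooth approximation of it, we obtain a smooth nondecreasing $\chi$ with $|\chi''|\le1$ that vanishes near $0$ and equals a constant larger than $\varepsilon$ on $[\sqrt{5\varepsilon},\infty)$.

The Hessian of $v\mapsto\chi(\|v\|)$ has eigenvalues $\chi''(\|v\|)$ and $\chi'(\|v\|)/\|v\|$, which lie in $[-1,1]$. Replace (3.4) by
$$f(x)=\chi\left(\|A^{1/2}(e^{-s}Q^\top x-z)\|\right).$$
This function belongs to $\mathcal S$, has minimum $0$, and equals a fixed constant larger than $\varepsilon$ outside $e^sQ(z+E)$. The proofs of Proposition 3.2.1 and Theorem 3.2.1 apply unchanged. They give $N(\mathcal S)\ge\Phi_E(3R^2/4)/88$, and $3/20>1/7$. □

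# Chapter 4. Conclusion

We determined the randomized query complexity of unconstrained AD functions with $k\le D/2$, $L_1\ge2L_2$ and $\varepsilon\le L_1R/2$. The bounds match up to absolute constants when $\varepsilon\le L_1R/\sqrt k$, and up to a factor depending only on $k$ in general. Each slow direction multiplies the cost by about $(1+L_2^2R^2/\varepsilon^2)^{1/2}$. In the first regime, no choice of embeddings, adaptivity or derivative information improves on tuned random search by more than a constant factor in the worst case.

When $k$ is much larger than $(L_1R/\varepsilon)^2$, a gap of at most $C\sqrt{\log\Psi}$ remains. We have not treated constrained domains or determined the deterministic complexity.
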